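# A short analysis of robust k-means++

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust $k$-means++ seeds a clustering of noisy data by drawing $O(k/\delta)$ points from a mixture of $D^2$ and uniform sampling. Deshpande, Kacham and Pratap [5] proved that, with constant probability, some $k$ of these points give a 5-approximation to $k$-means with outliers, provided that $\delta n$ additional points may be discarded.

We prove this theorem, for the same algorithm and with 4 in place of 5, from one triangle inequality, one geometric series and Markov's inequality. The proof sorts each optimal cluster by distance to its center, takes the first sampled point as the new center, and discards the points that precede it. A further averaging step lowers the factor to 2, which is the best possible constant for centers chosen from the data.

## 1 Introduction

In $k$-means clustering one represents a set $X \subseteq \mathbb{R}^d$ of $n$ points by $k$ centers, and each point pays its squared distance to the closest center. A few distant points can dominate this cost. They also attract the $k$-means++ seeding [2], which uses *$D^2$-sampling*: each new center is drawn with probability proportional to its squared distance from the earlier ones. The *robust $k$-means* objective limits their influence by letting a solution discard a $\beta$ fraction of the data. Deshpande, Kacham and Pratap [5] gave a seeding for this objective, robust $k$-means++, that mixes $D^2$-sampling and uniform sampling with equal weights.

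**The round-by-round analysis:** The proof in [5] follows the algorithm through time. In each round it classifies the optimal clusters as good or bad according to their current cost. It shows that a ball around the mean of a bad cluster carries a constant share of that cluster's probability under both distributions. It then uses a super-martingale and the Azuma–Hoeffding inequality to bound the number of rounds until few points remain in bad clusters.

**Looking only at the final sample:** We fix an optimal solution and ask one question about each inlier. Does the sample contain a point of the same cluster that is at least as close to the optimal center? If so, the triangle inequality bounds the inlier's cost. If not, we discard it. For the $\ell$-th closest point of a cluster, the chance of being discarded decays geometrically in $\ell$. Each cluster therefore loses $O(\delta n/k)$ points in expectation, whatever its size or shape, and the theorem follows.

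## 2 Our results

Theorem 1 contains every assertion of the main theorem of [5]: the sample size, the approximation guarantee, the number of discarded points, the boosting of the success probability, and both running times. Its approximation factor is 4, and it makes no assumption on the input. The proof has no classification of clusters, no estimate of $D^2$ probabilities and no concentration inequality. It does not use any property of means.

Proposition 3, which is not needed for Theorem 1, shows that the same centers achieve the optimal factor 2. Table 1 compares the analyses.

| Analysis | Sampling rule | Factor | Ingredients |
|---|---|---|---|
| This paper, Theorem 1 | Algorithm 1 | 4 | Triangle inequality, geometric series, Markov's inequality |
| This paper, Proposition 3 | Algorithm 1 | 2 | The same, with the parallel axis identity replacing the triangle inequality |
| [5] | Algorithm 1 | 5 | Good and bad clusters, parallel axis identity, $D^2$ mass of an inner ball, Azuma–Hoeffding |
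| [7] | Truncated $D^2$ | 20 | Settled and unsettled clusters, a settling lemma, concentration |

Table 1: Analyses of oversampling for $k$-means with outliers. The last row concerns a different algorithm, which needs an estimate of the optimal cost.

## 3 Related work

The proof in [5] builds on the bi-criteria analysis of $k$-means++ by Aggarwal, Deshpande and Kannan [1]. It is the only earlier proof of the theorem that we know. Other work changes the sampling rule. Bhaskara, Vadgama and Xu [3] truncate the $D^2$ weights. Grunau and Rozhoň [7] give a concise analysis of a truncated rule, again by following clusters from round to round. Further samplers appear in Deshpande and Pratap [6] and in Huang et al. [10]. These methods can use fewer centers when outliers are rare, but their guarantees are not about Algorithm 1.

Our proof uses only the uniform half of the mixture, so the closest work on clustering is that on uniform sampling. Meyerson, O'Callaghan and Plotkin [11] study $k$-median with large optimal clusters, as well as a version that excludes outliers. Huang, Liu and Ding [9] treat $k$-center, $k$-median and $k$-means with outliers, assuming a lower bound on the cluster sizes. Requiring the sample to represent every large cluster costs these analyses a factor of $\log k$ in the sample size. We count only the expected number of points lost, which needs neither a size threshold nor a union bound.

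The individual steps of our proof are known. Moving a center to the nearest available point, at the price of doubling distances, is a standard device in clustering; see, for example, Guha et al. [8]. Thorup and Zwick [12] bound the size of their distance oracles by sorting points by distance and counting those that precede the first sampled one. Lemma 2 applies their count to each optimal cluster. Proposition 3 is a trimmed form of the fact that a uniformly random point of a cluster is a 2-approximate center in expectation [2]. Our contribution is to combine these steps into a proof of the theorem of [5].

**Algorithm 1** Robust $k$-means++ [5]

> **Input:** $X \subseteq \mathbb{R}^d$ with $|X| = n$, an integer $k \ge 1$, and $0 < \delta \le 1$.
>
> 1. Set $S_0 = \emptyset$.
> 2. For $i = 1, \dots, t = O(k)$, form $S_i$ by adding to $S_{i-1}$ a batch of $m = O(1/\delta)$ independent draws from the distribution
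> $$\Pr(x) = \frac{D(x)^2}{2\sum_{y \in X} D(y)^2} + \frac{1}{2n}, \qquad D(x) = \min_{s \in S_{i-1}} \|x - s\|.$$
> If $i = 1$, or if all $D(y)$ are zero, use the uniform distribution instead.
> 3. Return $S = S_t$.

## 4 Analysis of robust k-means++

**Notation:** For $Y \subseteq X$, a set of centers $C$ and $\gamma \ge 0$, let

$$\phi_Y(C) = \sum_{x \in Y} \min_{c \in C} \|x - c\|^2, \qquad \rho_\gamma(C) = \min_{\substack{Y \subseteq X \\ |X \setminus Y| \le \gamma n}} \phi_Y(C).$$

Thus $\rho_\gamma(C)$ is the cost of $C$ once its farthest $\gamma n$ points are discarded. Fix centers $\mu_1, \dots, \mu_k \in \mathbb{R}^d$ that minimize $\rho_\beta$, and let $Y_{\mathrm{OPT}}$ be their inliers. Partition $Y_{\mathrm{OPT}}$ into clusters $A_1, \dots, A_k$ by nearest center. The optimal cost is

$$\mathrm{OPT} = \sum_{j=1}^k \sum_{x \in A_j} \|x - \mu_j\|^2 .$$

Let $N = tm$ be the number of draws in Algorithm 1. By *$k$ centers from $S$* we mean $k$ of these draws, which need not be distinct points. In running times, $\log(1/\delta)$ is taken to be at least 1, as usual.

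**Theorem 1.** *Let $0 \le \beta < 1$ and $0 < \delta \le 1$. Run Algorithm 1 with $4k/\delta \le N = O(k/\delta)$, for instance with $t = k$ and $m = \lceil 4/\delta \rceil$. Then, with probability at least $1/2$, some set $C$ of $k$ centers from $S$ satisfies*

$$\rho_{\beta+\delta}(C) \le 4\,\mathrm{OPT}.$$

*The algorithm takes time $O(nkd/\delta)$, and exhaustive search finds the best $k$ centers from $S$ in time $nd \cdot 2^{O(k \log(1/\delta))}$. For any $\eta \in (0,1)$, the best solution from $\lceil \log_2(1/\eta) \rceil$ independent runs satisfies the bound with probability at least $1 - \eta$.*

**Remark 1.** The constants in $t$ and $m$ are left implicit in [5]. The proof there needs $k$ successful draws and guarantees success probability $\delta/60$ per draw, so it takes $N \ge 60k/\delta$. Theorem 1 covers those choices.

**Remark 2.** If the uniform distribution has weight $\alpha \in (0,1]$ in the mixture, the proof below works for $N \ge 2k/(\alpha\delta)$. The rest of the mixture may be arbitrary and may depend on earlier draws. The proof also works in any metric space, and gives the factor $2^p$ when the cost is the sum of $p$-th powers of distances.

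Before sampling, list the points of each $A_j$ in order of nondecreasing distance from $\mu_j$, breaking ties arbitrarily. Call the $\ell$-th point of a list **lost** if none of the first $\ell$ points of that list belongs to $S$. Let $L$ be the set of all lost points.

**Lemma 2.** *With probability at least $1/2$, we have $|L| \le \delta n$.*

*Proof.* Conditioned on any outcome of the earlier draws, a draw falls among the first $\ell$ points of a given list with probability at least $\ell/(2n)$. So the $\ell$-th point is lost with probability at most $(1 - \ell/(2n))^N \le e^{-\ell N/(2n)}$. Summing over the $k$ lists gives

$$\mathsf{E}\,|L| \;\le\; k \sum_{\ell \ge 1} e^{-\ell N/(2n)} \;=\; \frac{k}{e^{N/(2n)} - 1} \;\le\; \frac{2kn}{N} \;\le\; \frac{\delta n}{2}.$$

Markov's inequality completes the proof. □

*Proof of Theorem 1.* For each $A_j$ that meets $S$, let $s_j$ be the first point of its list that belongs to $S$. Let $C$ consist of these points, padded with other draws to make $k$ centers. If $x \in A_j$ is not lost, then $s_j$ exists and comes no later than $x$ in the list. Hence

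$$\|x - s_j\| \;\le\; \|x - \mu_j\| + \|s_j - \mu_j\| \;\le\; 2\,\|x - \mu_j\| .$$

Squaring and summing over these points gives $\phi_{Y_{\mathrm{OPT}} \setminus L}(C) \le 4\,\mathrm{OPT}$. By Lemma 2, with probability at least $1/2$ the set $Y_{\mathrm{OPT}} \setminus L$ omits at most $(\beta + \delta)n$ points of $X$. In that case $\rho_{\beta+\delta}(C) \le 4\,\mathrm{OPT}$, which proves the approximation guarantee.

For the running time, store the current value $D(x)^2$ for every $x$. A draw takes time $O(n)$, and updating these values for one new point takes time $O(nd)$. The total is $O(ndN) = O(nkd/\delta)$.

There are $\binom{N}{k} \le (eN/k)^k = 2^{O(k \log(1/\delta))}$ choices of $k$ centers from $S$. For each choice we evaluate $\rho_{\beta+\delta}$ in time $O(ndk)$, by computing each point's distance to its nearest center and removing the largest values with linear-time selection [4]. The factor $k$ is absorbed in the exponential.

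Finally, $r$ independent runs all fail with probability at most $2^{-r}$. If any run succeeds, then the solution with the smallest value of $\rho_{\beta+\delta}$ satisfies the bound. □

## 5 The optimal constant

In Euclidean space it is better to discard the points of $A_j$ farthest from $s_j$. Neither the centers nor the number of discarded points has to change.

**Proposition 3.** *Theorem 1 holds with 2 in place of 4. It does not hold with any constant smaller than 2.*

*Proof.* Take $C$ and $L$ as above. Consider a cluster $A_j$ with $a$ points, of which $b$ are not lost. If $b = 0$, discard the whole cluster.

Otherwise, put $r = \|s_j - \mu_j\|$ and $\Phi = \phi_{A_j}(\{\mu_j\})$. The $b$ points that are not lost lie at distance at least $r$ from $\mu_j$, so $br^2 \le \Phi$. By optimality, $\mu_j$ is the mean of $A_j$. Expanding the squares about $\mu_j$ therefore gives the parallel axis identity

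$$\sum_{x \in A_j} \|x - s_j\|^2 = \Phi + ar^2 .$$

Keep the $b$ points of $A_j$ nearest to $s_j$. Their cost is at most

$$\frac{b}{a}\,\bigl(\Phi + ar^2\bigr) \;\le\; \Phi + br^2 \;\le\; 2\Phi .$$

Over all clusters we discard exactly $|L|$ inliers and pay at most $2\,\mathrm{OPT}$. The rest of the proof of Theorem 1 is unchanged.

For the lower bound, let $k = 1$ and let $X$ be the standard basis of $\mathbb{R}^n$. Take rational $\beta, \delta$ with $\beta + \delta < 1$, and take $n$ such that $\beta n$ and $\delta n$ are integers. Any $q$ basis vectors have cost $q - 1$ about their mean, so $\mathrm{OPT} = (1-\beta)n - 1$. Distinct basis vectors are at squared distance 2, so every $s \in X$ has

$$\rho_{\beta+\delta}(\{s\}) = 2\bigl((1 - \beta - \delta)n - 1\bigr).$$

As $n \to \infty$, the ratio of these costs tends to $2\bigl(1 - \delta/(1-\beta)\bigr)$. This is arbitrarily close to 2 when $\delta$ is small. □

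## 6 Conclusion and open questions

The guarantee of robust $k$-means++ follows from a single property of the sampler: every draw gives every point probability at least $1/(2n)$. With this property, few points of a cluster precede its first sampled point, and that point is a good center for the others.

Our argument uses the optimal solution to identify the $k$ centers. It therefore does not address the question, raised in [5], of extracting them from $S$ in time polynomial in $k$ and linear in $n$ and $d$. It also takes no benefit from the $D^2$ half of the mixture. It would be interesting to characterize the inputs on which that half provably reduces the number of draws needed.
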